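\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\varepsilon}
\newcommand{\ei}{\mathbf{e}_i}
\newcommand{\ej}{\mathbf{e}_j}
\newcommand{\fl}[1]{\lfloor #1\rfloor_h}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Harvesting and seeding: a short convergence proof]{Harvesting with bounded seeding: a short convergence proof for the Markov chain approximation on a cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

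\begin{abstract}
Optimal harvesting problems for interacting species in a random environment can seldom be solved exactly, so it matters what their numerical approximations converge to. Hening and Tran studied a model with constant prices, unbounded harvesting rates and bounded seeding rates, and approximated it by a controlled Markov chain in a cube $[0,U]^d$. We give a short proof of convergence under their standing assumptions, which include locally Lipschitz coefficients and a diagonally dominant, possibly degenerate, covariance matrix. The values of the chains converge uniformly to the value $V^U$ of the problem in which the populations are kept in the cube. The proof applies one smoothing lemma twice. It needs no weak convergence, no time rescaling and no viscosity subsolutions.

Hening and Tran also assert that, under a drift condition, the limit is the unconstrained value $V$. We prove this for one species and show by an example that it is false for two. For any number of species, $V^U$ increases to $V$ as $U\to\infty$, and under the drift condition the error at a fixed initial state is $O(1/U)$.
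\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A manager who harvests a wild population trades income today against growth tomorrow. The decision becomes harder when the environment fluctuates, when species interact, and when a depleted species can be restocked at a cost. For one species the optimal strategy can often be found explicitly (\cite{LO97,AS98}). For several species much less is known (\cite{LO01,HTPY19}), and most qualitative information comes from computation.

\cite{HT} apply the Markov chain approximation method of \cite{KD92} to this problem. Their main result, Theorem 2.5, concerns bounded seeding rates and unbounded harvesting rates. It combines two assertions. The first, in their Theorem B.7, is that the values $V^h$ of chains in a cube $[0,U]^d$ converge to the value $V^U$ of the diffusion problem confined to that cube. The second, their Proposition 2.3, is that $V^U$ equals the unconstrained value $V$ under a condition on the drift. (Numbers refer to the arXiv version.)

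There are two established ways to prove convergence results of this kind. The probabilistic one, which Hening and Tran follow, goes back to \cite{KM91}; see also \cite{BR07}. One stretches time to make the controls tight, identifies the limit and its Brownian motion, and undoes the time change. For the opposite inequality one approximates a nearly optimal singular control by one that the chain can imitate. \cite{C21} showed, for the existence of optimal controls, that the weak $M_1$ topology can replace the time change, but tightness and the identification of the limit remain. The analytic way is that of \cite{BS91}. It requires the subsolution and supersolution properties of the value function and of the limits of the scheme, together with a comparison theorem. Here that theorem would have to cover a degenerate equation with gradient and state constraints in a domain with corners. \citet[Remark 2.4]{HT} leave both the continuity of the value function and its viscosity property open.

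Our proof keeps only the easy half of the analytic approach. A value function is a supersolution because one may seed at a constant rate for a while and then act nearly optimally. A \emph{smooth} supersolution bounds the payoff of every strategy, by It\^o's formula for the diffusion and by Taylor's formula for the chain. We show that for any supersolution $v$ and any $\e>0$ there is a smooth one below $v+\e$. Applied to $V^U$, this gives $\limsup V^h\le V^U$. Applied to the lower limit of the $V^h$, it gives $V^U\le\liminf V^h$. Beyond basic stochastic calculus, the only result we quote is Alexandrov's theorem on concave functions.

The ingredients have a history. The description of a value function by smooth supersolutions goes back to \cite{FV89}. Mollified supersolutions were used to bound numerical schemes by \cite{K00} and \cite{BJ02}, and regularization by inf-convolution followed by mollification appears in \cite{I95}. The closest argument known to us is that of \cite{BN16} for stochastic target games. They also pass from one half of dynamic programming to a smooth supersolution and then to verification, but they use an auxiliary problem with shaken coefficients and assume a comparison principle. Our two proofs of the supersolution property are the usual ones, as in \cite{BS91} and \cite{BT11}. Squeezing the values of two classes of strategies between the same bounds is familiar from \cite{BS13}, and the logarithmic penalty we use is of the kind employed by \cite{CD08} to compare flows. What we add is a direct smoothing lemma for this problem, valid for discontinuous supersolutions and up to the boundary of the cube, and the observation that it gives both halves of the convergence theorem.

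Under the standing assumptions of \cite{HT}, recalled below, we obtain the following.
\begin{enumerate}
\item For every $d$ and $U$, the function $V^U$ is continuous and $V^h\to V^U$ uniformly. The drift condition is not needed.
\item The drift condition implies $V^U=V$ when $d=1$, but not when $d=2$. So Theorem 2.5 of \cite{HT} is false as printed, and in general its limit must be replaced by $V^U$.
\item In every dimension $V^U\uparrow V$. Under the drift condition the error at a fixed state is $O(1/U)$ and $V$ is continuous.
\end{enumerate}
We do not treat the two variants with bounded harvesting rates, for which \cite{HT} state analogous theorems and omit the proofs.

Section \ref{s:model} sets up the model and states the results. Section \ref{s:ex} contains two examples, including the counterexample. The proofs are in the appendices; the convergence proof consists of Appendices \ref{s:smooth}, \ref{s:VU} and \ref{s:alg}.

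\section{Model and Results}\label{s:model}

Let $w$ be a $d$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$ that satisfies the usual conditions. The abundances of $d$ species take values in $\overline S=[0,\infty)^d$. Without intervention they solve $d\xi=b(\xi)\,dt+\sigma(\xi)\,dw$, where $b:\overline S\to\R^d$ and $\sigma:\overline S\to\R^{d\times d}$. The species are sold at constant prices $f\in(0,\infty)^d$ and seeded at unit costs $g(x)$. Income is discounted at rate $\delta>0$.

\medskip\noindent\textbf{Notation.}
A prime denotes transposition, $|\cdot|$ is the Euclidean norm of a vector or matrix, $\ei$ is the $i$th unit vector, and $a=\sigma\sigma'$. Inequalities, intervals and minima of vectors are understood componentwise, and monotonicity refers to this order. For a function $v$ we write $\tilde v(x)=v(x)-f\cdot x$.

\begin{asm}\label{a:1}\leavevmode
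\begin{itemize}
\item[(a)] The functions $b$ and $\sigma$ are locally Lipschitz, and the uncontrolled system does not explode. An extinct species stays extinct: if $x_i=0$, then $b_i(x)=0$ and $\sigma_{ij}(x)=0$ for all $j$.
\item[(b)] Each $g_i$ is continuous and nonincreasing, and $g_i>f_i$.
\end{itemize}
\end{asm}

These are hypotheses of \cite{HT}, where the condition on extinct species is part of the description of the model.

\subsection{Bounded seeding and unbounded harvesting rates}
Fix maximal seeding rates $\lambda\in[0,\infty)^d$. A strategy consists of a cumulative harvest $Y$, which is adapted, right continuous and nondecreasing with $Y(0-)=0$, and a progressively measurable seeding rate $C$ with values in $[0,\lambda]$. The populations and the payoff are
\begin{gather}
X(t)=x+\int_0^t\big[b(X(s))+C(s)\big]ds+\int_0^t\sigma(X(s))\,dw(s)-Y(t),\label{e:X}\\
J(x,Y,C)=\E\bigg[\int_{[0,\infty)}e^{-\delta s}f\cdot dY(s)-\int_0^\infty e^{-\delta s}g(X(s))\cdot C(s)\,ds\bigg].\notag
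\end{gather}
Let $\A_x$ be the set of strategies for which \eqref{e:X} has a unique global solution in $\overline S$ and $J<\infty$. For $U>0$ put
\[
D=[0,U]^d,\qquad D_0=[0,U)^d,
\]
and let $\A_x^U\subset\A_x$ consist of the strategies that keep $X$ in $D$. The value functions are
\[
V(x)=\sup_{\A_x}J(x,Y,C),\qquad V^U(x)=\sup_{\A_x^U}J(x,Y,C).
\]
Harvesting everything at once earns $f\cdot x\ge0$. The additional requirement $J\ge0$ in \cite{HT} therefore changes neither supremum. The drift condition of that paper is
\begin{equation}\label{e:drift}
\sum_{i=1}^d\big[b_i(x)-\delta(x_i-U)\big]f_i<0\qquad\text{for }|x|>U.
\end{equation}

\begin{prop}\label{p:trunc}
Suppose Assumption \ref{a:1} holds.
\begin{itemize}
\item[(a)] For every $x\in\overline S$, $V^R(x)\uparrow V(x)$ as $R\to\infty$.
\item[(b)] If \eqref{e:drift} holds for some $U$, then $V$ is continuous, and there is a constant $K$ such that $0\le V(x)-V^R(x)\le K(1+|x|)/R$ for all $R>0$ and $x\in[0,R]^d$.
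\item[(c)] If $d=1$ and \eqref{e:drift} holds, then $V=V^U$ on $[0,U]$.
\end{itemize}
\end{prop}

\subsection{The Markov chain approximation}
Throughout, $U/h$ is a positive integer. Let $S_h=h\mathbb Z^d\cap D$, and let $\fl{x}$ be the largest point of $S_h$ below $x\in D$. At each step of a chain $(X_n^h)$ on $S_h$, the controller uses the past to choose one of two actions at the current state $x$.
\begin{itemize}
\item \emph{Harvest a species $i$ with $x_i\ge h$.} The chain moves to $x-h\ei$, the reward is $f_ih$, and no time passes.
\item \emph{Seed at a rate $c\in[0,\lambda]$.} The chain moves to $y$ with probability $p^h(x,y|c)$, a time $\Delta t^h(x,c)$ passes, and the reward is $-g(x)\cdot c\,\Delta t^h(x,c)$.
\end{itemize}
If $x\notin D_0$, the controller must harvest the first species with $x_i=U$. The quantities $p^h$ and $\Delta t^h$ are those of \cite{HT}. They are recalled in Appendix \ref{s:tp}, along with the diagonal dominance condition, Assumption \ref{a:2}, which makes $p^h$ nonnegative. For a control sequence $u^h$, let $r_n^h$ be the reward at step $n$ and $t_n^h$ the time elapsed before that step. Set
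\[
J^h(x,u^h)=\E\sum_{n\ge0}e^{-\delta t_n^h}r_n^h,\qquad V^h(x)=\sup_{u^h}J^h(x,u^h).
\]
Starting the sum at $n=1$, as printed in \cite{HT}, changes these quantities by $O(h)$ uniformly and does not affect the results.

\begin{thm}\label{t:main}
Suppose Assumptions \ref{a:1} and \ref{a:2} hold, and let $U>0$.
\begin{itemize}
\item[(a)] The function $V^U$ is continuous on $D$, and
\[
\e_h:=\max_{x\in S_h}|V^h(x)-V^U(x)|\to0\qquad\text{as }h\to0.
\]
In particular, $V^h(\fl{x})\to V^U(x)$ for every $x\in D$.
\item[(b)] If $u^h$ is $\e$-optimal for the chain started at $x\in S_h$, then $|J^h(x,u^h)-V^U(x)|\le\e+\e_h$.
\item[(c)] If $d=1$ and \eqref{e:drift} holds, then {\rm(a)} and {\rm(b)} hold with $V$ in place of $V^U$.
\end{itemize}
\end{thm}

\begin{rem}
Theorem 2.5 of \cite{HT} asserts convergence to $V$ under \eqref{e:drift} for every $d$. By (a), this is true exactly when $V=V^U$ on $D$, and Example \ref{x:counter} shows that this equality can fail. That theorem also says, as a consequence of the convergence of values, that nearly optimal strategies for the chain are nearly optimal for the diffusion. A control sequence of the chain is not itself a strategy for \eqref{e:X}, so we read this as the statement about payoffs in (b).
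\end{rem}

\section{Examples}\label{s:ex}

\subsection{Single species system}
For the logistic model, $b(x)=x(b_1-b_2x)$ with $b_1,b_2>0$, and $\sigma(x)$ is a multiple of $x$. Condition \eqref{e:drift} holds as soon as $U\ge b_1/b_2$. By Theorem \ref{t:main}(c), the scheme then converges to $V$ itself. This covers the parameters $b_1=3$, $b_2=2$, $U=4$ used in \cite{HT}.

\subsection{A two-species ecosystem}

\begin{exm}\label{x:counter}
Let $d=2$, $U=\delta=1$, $f=(1,1)'$, $g=(2,2)'$, $\lambda=(6,0)'$ and $\sigma=0$. Degenerate noise and vanishing seeding bounds are both allowed in \cite{HT}. For $N>12$ put
\begin{align*}
b_1(x)&=-x_1-x_2(x_1-1)^+,\\
b_2(x)&=-x_2+x_2(x_1-1)^++N\big(x_2-\tfrac12\big)^+(1-|x|)^+.
\end{align*}
The drift is locally Lipschitz, $b_i$ vanishes when $x_i=0$, and $b_1+b_2\le N$. Hence uncontrolled solutions are global, positive solutions stay positive, and Assumptions \ref{a:1} and \ref{a:2} hold. For $|x|>1$ the left side of \eqref{e:drift} is $2-2(x_1+x_2)<0$. We claim that at $x^0=(1,\frac12)'$, for large $N$,
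\[
\lim_{h\to0}V^h(\fl{x^0})=V^U(x^0)=\tfrac32<V(x^0).
\]

Consider a strategy that keeps $X$ in the unit square. There $b_2(x)\le N(x_2-\frac12)^+$, and species 2 cannot be seeded, so
\[
\big(X_2(t)-\tfrac12\big)^+\le N\int_0^t\big(X_2(s)-\tfrac12\big)^+ds.
\]
By Gronwall's inequality $X_2\le\frac12$ at all times, and so $b_1+b_2=-(X_1+X_2)$ along the path. Integration by parts gives
\[
J(x^0,Y,C)=\tfrac32-\E\int_0^\infty e^{-s}\big[2X_1(s)+2X_2(s)+C_1(s)\big]ds\le\tfrac32.
\]
Harvesting everything at once attains this bound, so $V^U(x^0)=\frac32$. Theorem \ref{t:main}(a) gives the limit.

Now drop the constraint. Seed species 1 at rate $6$, without harvesting, until the first time $t_0$ at which $X_2=\frac34$. Before $t_0$ we have $\dot X_1\ge6-3-\frac34\cdot2=\frac32$ whenever $X_1\le3$. Thus, up to time $t_0$, we have $X_1\ge1$ throughout and $X_1\ge3$ from time $\frac43$ on. The first inequality makes the term containing $N$ vanish, so $t_0$ does not depend on $N$. The second gives $\dot X_2\ge X_2>0$, so $t_0<\infty$. At time $t_0$ stop seeding and harvest all of species 1. Then hold the state at $(0,\frac34)'$ by harvesting species 2 at the rate $b_2(0,\frac34)=\frac N{16}-\frac34$. The seeding costs at most $12$, so
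\[
V(x^0)\ge e^{-t_0}\Big(\frac N{16}-\frac34\Big)-12,
\]
which exceeds $\frac32$ for large $N$.
\end{exm}

\noindent\textit{\textbf{Biological interpretation}: Species 2 has an Allee effect and is very productive once it is established. It can become established only by feeding on a large population of species 1. Maintaining that population loses money while it lasts, as \eqref{e:drift} requires, but the loss is temporary and the gain is permanent.}

\begin{rem}
The proof of Proposition 2.3 in \cite{HT} runs the process until it enters $[0,x^*]$, where $x_i^*=\min\{x_i,U\}$. It uses a differential inequality that is established only outside $[0,U]^d$. When $d\ge2$, the process can spend time in the cube before it enters $[0,x^*]$.
\end{rem}

\appendix

\section{Properties of the value function}

Only Assumption \ref{a:1} is used in this appendix. Smooth means $C^\infty(\R^d)$.

\subsection{Supersolutions and their smoothing}\label{s:smooth}
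For $c\in[0,\lambda]$ define
\begin{align*}
G^c\phi&=(b+c)\cdot\nabla\phi+\tfrac12\tr(a\nabla^2\phi)-\delta\phi-g\cdot c,\\
r(x,c)&=f\cdot(b(x)-\delta x)+(f-g(x))\cdot c.
\end{align*}
In terms of $\tilde\phi(x)=\phi(x)-f\cdot x$,
\begin{equation}\label{e:G}
G^c\phi=(b+c)\cdot\nabla\tilde\phi+\tfrac12\tr(\sigma'\nabla^2\tilde\phi\,\sigma)-\delta\tilde\phi+r(\cdot,c).
\end{equation}
We say that $\psi$ \emph{touches $v$ from below at $y$} if $\psi(y)=v(y)$ and $\psi\le v$ at all points of $D$ near $y$.

\begin{defn}
A \emph{smooth supersolution} is a smooth $\phi$ such that $\nabla\phi\ge f$ and $G^c\phi<0$ on $D$ for all $c\in[0,\lambda]$. A \emph{supersolution} is a bounded lower semicontinuous function $v:D\to\R$ such that
\begin{itemize}
\item[(i)] $\tilde v$ is nondecreasing;
\item[(ii)] $G^c\psi(y)\le0$ for all $c\in[0,\lambda]$ whenever a smooth $\psi$ touches $v$ from below at $y\in D_0$.
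\end{itemize}
\end{defn}

When checking (ii) we may assume that $v-\psi$ has a strict local minimum at $y$, by subtracting $|x-y|^4$ from $\psi$. By \eqref{e:G}, $\phi_0(x)=f\cdot x+K_0$ is a smooth supersolution if the constant $K_0$ is large.

\begin{lem}\label{l:ver}
If $\phi$ is a smooth supersolution, then $V^U\le\phi$ on $D$.
\end{lem}

\begin{proof}
Let $\tau$ be a bounded stopping time such that $X$ stays in $D$ on $[0,\tau]$. For any smooth $\phi$, It\^o's formula gives
\begin{equation}\label{e:ito}
\phi(x)=\E\bigg[e^{-\delta\tau}\phi(X(\tau))+\int_{[0,\tau]}e^{-\delta s}\,\Gamma\cdot dY-\int_0^\tau e^{-\delta s}\big(g(X)\cdot C+G^{C}\phi(X)\big)ds\bigg],
\end{equation}
where $\Gamma(s)$ is the average of $\nabla\phi$ over the segment from $X(s-)$ to $X(s)$. For a smooth supersolution, $\Gamma\ge f$ and $G^C\phi<0$. Taking $\tau=t\to\infty$ gives $J(x,Y,C)\le\phi(x)$ for every strategy that keeps $X$ in $D$.
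\end{proof}

The next lemma is the main step. It uses Alexandrov's theorem \cite[Theorem A.2]{CIL92}: if $u:\R^d\to\R$ and $u-\Lambda|\cdot|^2$ is concave for some $\Lambda$, then for almost every $z$ there are a vector $q(z)$ and a symmetric matrix $A(z)$ such that
\begin{equation}\label{e:alex}
u(z+l)=u(z)+q(z)\cdot l+\tfrac12\,l'A(z)l+o(|l|^2)\qquad\text{as }l\to0.
\end{equation}

\begin{lem}\label{l:smooth}
For every supersolution $v$ and every $\e>0$ there is a smooth supersolution $\phi$ with $\phi\le v+\e$ on $D$. Consequently $V^U\le v$.
\end{lem}

\begin{proof}
Let $\kappa,\eta\in(0,1)$. We write $K$ for constants that depend only on the model and on $U$. Take a smooth probability density $\rho$ with compact support in $(0,U)^d$, and define on $\R^d$
\begin{gather*}
P(z)=\kappa\log\big(1+|z|^2/\eta^2\big),\qquad u(z)=\min_{y\in D}\big\{\tilde v(y)+P(z-y)\big\},\\
\Phi(x)=\int u\big((1-\eta)x+\eta\zeta\big)\rho(\zeta)\,d\zeta.
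\end{gather*}
Since $P$ has bounded first and second derivatives, $u$ is Lipschitz and $u-\Lambda|\cdot|^2$ is concave for some $\Lambda$. The function $\Phi$ is a rescaled mollification of $u$, so it is smooth.

Fix $x\in D$ and $c\in[0,\lambda]$. For $\zeta$ in the support of $\rho$, the point $z=(1-\eta)x+\eta\zeta$ lies in $(0,U)^d$, and $|z-x|\le K\eta$. The choice $y=x$ in the minimum shows that
\begin{equation}\label{e:close}
\Phi(x)\le\tilde v(x)+K\kappa.
\end{equation}
The first difference quotients of $u$ are bounded, and its symmetric second difference quotients are bounded above. Dominated convergence and Fatou's lemma therefore give
\begin{equation}\label{e:der}
\nabla\Phi(x)=(1-\eta)\int q(z)\rho(\zeta)\,d\zeta,\qquad
\nabla^2\Phi(x)\le(1-\eta)^2\int A(z)\rho(\zeta)\,d\zeta,
\end{equation}
the latter in the sense of quadratic forms. Now fix one such $z$ at which \eqref{e:alex} holds, write $q=q(z)$ and $A=A(z)$, and let $y$ attain the minimum defining $u(z)$.

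\smallskip\noindent\emph{Step 1: the position of $y$.}
We have $y\le z$. Otherwise, replacing $y$ by $y\wedge z$ would decrease $P(z-y)$ and, by (i), would not increase $\tilde v(y)$. In particular $y\in D_0$. Moreover $P(z-y)\le\tilde v(z)-\tilde v(y)\le2\sup|\tilde v|$, so $|z-y|\le\eta\exp(\sup|\tilde v|/\kappa)$. Since $r$ is uniformly continuous on $D\times[0,\lambda]$, for each $\kappa$ we can fix $\eta$, independently of $x,c,z$ and $y$, so small that
\begin{equation}\label{e:r}
|r(x,c)-r(y,c)|\le\kappa.
\end{equation}

\smallskip\noindent\emph{Step 2: a test function at $y$.}
Put $\theta=\kappa/(\eta^2+|z-y|^2)$. If $y+k\in D$ and $l\in\R^d$, the definition of $u$ and the inequality $\log(1+t)\le t$ give
\begin{equation}\label{e:two}
u(z+l)-u(z)\le\tilde v(y+k)-\tilde v(y)+2\theta(z-y)\cdot(l-k)+\theta|l-k|^2.
\end{equation}
Taking $k=0$, we find that $q=2\theta(z-y)\ge0$ and $A\le2\theta I$. We can thus define a symmetric matrix $B$ by
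\begin{equation}\label{e:B}
k'Bk=\max_{l\in\R^d}\big\{l'Al-4\theta|l-k|^2\big\},\qquad k\in\R^d,
\end{equation}
the maximum being attained at $l=4\theta(4\theta I-A)^{-1}k$. With this $l$, \eqref{e:alex} and \eqref{e:two} yield
\[
\tilde v(y+k)\ge\tilde v(y)+q\cdot k+\tfrac12k'Bk+o(|k|^2).
\]
So for each $\gamma>0$, the function $\psi(y+k)=v(y)+(f+q)\cdot k+\frac12k'Bk-\gamma|k|^2$ touches $v$ from below at $y$. Using (ii) and \eqref{e:G}, and letting $\gamma\to0$, we obtain
\begin{equation}\label{e:aty}
(b(y)+c)\cdot q+\tfrac12\tr\big(\sigma(y)'B\sigma(y)\big)-\delta\tilde v(y)+r(y,c)\le0.
\end{equation}

\smallskip\noindent\emph{Step 3: from $y$ to $x$.}
Let $\beta=(1-\eta)(b(x)+c)$ and $\Sigma=(1-\eta)\sigma(x)$. As $b$ and $\sigma$ are Lipschitz on $D$,
\[
|\beta-b(y)-c|+|\Sigma-\sigma(y)|\le K(\eta+|z-y|).
\]
Applying \eqref{e:B} to corresponding columns of $\Sigma$ and $\sigma(y)$ gives
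\[
\tr(\Sigma'A\Sigma)\le\tr\big(\sigma(y)'B\sigma(y)\big)+4\theta|\Sigma-\sigma(y)|^2.
\]
Combine these bounds with \eqref{e:r}, \eqref{e:aty}, $|q|=2\theta|z-y|$ and $u(z)\ge\tilde v(y)$. The result is
\[
\beta\cdot q+\tfrac12\tr(\Sigma'A\Sigma)-\delta u(z)+r(x,c)\le K\theta(\eta+|z-y|)^2+\kappa\le K_1\kappa,
\]
where $K_1=2K+1$. Integrate against $\rho(\zeta)\,d\zeta$ and use \eqref{e:der} and \eqref{e:G}. It follows that
\[
\phi(x)=f\cdot x+\Phi(x)+(K_1+1)\kappa/\delta
\]
satisfies $G^c\phi\le-\kappa$ on $D$. Also $\nabla\phi\ge f$ on $D$, because $q\ge0$. By \eqref{e:close}, $\phi\le v+\e$ if $\kappa$ is small. Lemma \ref{l:ver} now gives $V^U\le v+\e$, and $\e$ is arbitrary.
\end{proof}

\subsection{The value function on the cube}\label{s:VU}

\begin{prop}\label{p:VU}
The function $V^U$ is a continuous supersolution.
\end{prop}

\begin{proof}
Let $V_0(x)$ be the supremum of $J$ over the strategies in $\A_x^U$ that are adapted to the augmented filtration of $w$. Such strategies are nonanticipating functionals of $w$, so they can be restarted at a stopping time $\tau$ by applying them to $w(\tau+\cdot)-w(\tau)$. We have $f\cdot x\le V_0\le V^U\le\phi_0$. Let $v$ be the lower semicontinuous envelope of $V_0$ on $D$.

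It is enough to show that $v$ is a supersolution. Indeed, Lemmas \ref{l:ver} and \ref{l:smooth} then give, for each $\e>0$, a smooth $\phi$ with
\[
V^U\le\phi\le v+\e\le V^U+\e.
\]
Hence $V^U=v$, and $V^U$ is a uniform limit of continuous functions.

The function $\tilde V_0$ is nondecreasing, since from $x$ one can harvest down to any $y\le x$ at time zero. Given $y\le x$, choose $x_n\to x$ with $V_0(x_n)\to v(x)$. Then $\tilde v(y)\le\liminf\tilde V_0(y\wedge x_n)\le\tilde v(x)$, which is (i).

Suppose (ii) fails. Then $v-\psi$ has a strict local minimum, equal to $0$, at some $y\in D_0$, while $G^c\psi(y)>0$ for some $c$. Choose $\alpha,\gamma>0$ such that $O=\{x\in\overline S:|x-y|\le\alpha\}$ lies in $D_0$ and
\[
G^c\psi\ge\delta\gamma\ \text{ on }O,\qquad v\ge\psi+\gamma\ \text{ on }\{x\in O:|x-y|=\alpha\}.
\]
Start at $x\in O$ and seed at rate $c$, without harvesting, until $\tau=\inf\{t:|X(t)-y|=\alpha\}$. The process stays in $O$ up to time $\tau$. To see this, extend the coefficients to $\R^d$ as $b(x^+)$ and $\sigma(x^+)$. On an interval where $X_i<0$ we would have $dX_i=c_i\,dt\ge0$, so $X_i$ cannot become negative.

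If $\tau<\infty$, harvest down to $\fl{X(\tau)}$ at time $\tau$, and then restart with a strategy that is $h$-optimal for $V_0$ at that point. Only finitely many strategies are needed, one for each point of $S_h$. By the strong Markov property of $w$,
\[
V_0(x)\ge\E\bigg[-\int_0^\tau e^{-\delta s}g(X)\cdot c\,ds+e^{-\delta\tau}V_0\big(\fl{X(\tau)}\big)\bigg]-h.
\]
Here $X(\tau)$ is the state before the harvest, and terms containing $e^{-\delta\tau}$ vanish when $\tau=\infty$. Let $h\to0$. By Fatou's lemma we may replace $V_0(\fl{X(\tau)})$ by $v(X(\tau))$, which is at least $\psi(X(\tau))+\gamma$. Applying \eqref{e:ito} to $\psi$ at $\tau\wedge t$ and letting $t\to\infty$, we get
\[
V_0(x)\ge\psi(x)+\E\bigg[\int_0^\tau e^{-\delta s}G^c\psi(X)\,ds+\gamma e^{-\delta\tau}\bigg]\ge\psi(x)+\gamma.
\]
This holds for all $x\in O$, so $v(y)\ge\psi(y)+\gamma$, a contradiction.
\end{proof}

\subsection{Removing the bound on the populations}
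This subsection is not needed for Theorem \ref{t:main}(a) and (b).

\begin{proof}[Proof of Proposition \ref{p:trunc}]
(a) Clearly $V^R$ is nondecreasing in $R$ and at most $V$. Fix $x\in[0,R]^d$ and a strategy in $\A_x$ with payoff $J$, and let $\tau_R=\inf\{t\ge0:\max_iX_i(t)\ge R\}$. Modify the strategy by harvesting everything at time $\tau_R$ and doing nothing afterwards. Since $X$ has no upward jumps, the new strategy belongs to $\A_x^R$. Call its payoff $J_R$. The paths of $X$ are locally bounded, so $\tau_R\uparrow\infty$. The modification does not increase the seeding cost, and monotone convergence of the income earned before $\tau_R$ gives $\liminf_RJ_R\ge J$. This proves (a).

(b) By \eqref{e:drift}, $r\le M$ on $\overline S\times[0,\lambda]$ for some constant $M\ge0$. Formula \eqref{e:ito} on $[0,R]^d$, with $\phi(x)=f\cdot x$, gives
\[
J_R=f\cdot x+\E\int_0^{\tau_R}e^{-\delta s}r(X,C)\,ds.
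\]
Hence $J\le\liminf_{L\to\infty}J_L\le J_R+(M/\delta)\,\E e^{-\delta\tau_R}$. The final harvest earns at least $R\min_if_i$, so
\[
R\,(\min_if_i)\,\E e^{-\delta\tau_R}-g(0)\cdot\lambda/\delta\le J_R\le f\cdot x+M/\delta.
\]
Together these give $J\le V^R(x)+K(1+|x|)/R$, with $K$ independent of $x$, $R$ and the strategy. Thus $V^R\to V$ locally uniformly, and $V$ is continuous by Proposition \ref{p:VU}.

(c) Let $R>U$, and define $v$ on $[0,R]$ by $\tilde v(x)=\tilde V^U(x\wedge U)$. We check that $v$ is a supersolution on $[0,R]$. Proposition \ref{p:VU} gives continuity, (i), and (ii) at points $y<U$. Suppose $\psi$ touches $v$ from below at $y\in[U,R)$. As $\tilde v$ is maximal at $y$, the function $\tilde\psi$ has a local maximum there, and $\tilde\psi(y)=\tilde v(y)\ge0$. By \eqref{e:G},
\[
G^c\psi(y)\le r(y,c)\le f\,(b(y)-\delta y)\le0,
\]
where the last inequality follows from \eqref{e:drift} and the continuity of $b$. Lemma \ref{l:smooth} on $[0,R]$ gives $V^R\le v$, so $V^R\le V^U$ on $[0,U]$. Now let $R\to\infty$ and use (a).
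\end{proof}

\section{Numerical Algorithm}\label{s:alg}

\subsection{Transition probabilities}\label{s:tp}

\begin{asm}\label{a:2}
For all $x\in\overline S$ and all $i$, $a_{ii}(x)\ge\sum_{j\ne i}|a_{ij}(x)|$.
\end{asm}

Let $x\in S_h\cap D_0$ and $c\in[0,\lambda]$. With $a$ and $b$ evaluated at $x$, set
\[
Q_h=\sum_ia_{ii}-\sum_{i<j}|a_{ij}|+h\sum_i|b_i+c_i|+h,\qquad\Delta t=\Delta t^h(x,c)=\frac{h^2}{Q_h}\le h.
\]
A seeding step has the following transition probabilities, where $i<j$ in the second line:
\begin{gather*}
p^h(x,x\pm h\ei|c)=\frac{a_{ii}-\sum_{j\ne i}|a_{ij}|+2h(b_i+c_i)^\pm}{2Q_h},\qquad p^h(x,x|c)=\frac h{Q_h},\\
p^h\big(x,x\pm h(\ei+\ej)|c\big)=\frac{a_{ij}^+}{2Q_h},\qquad p^h\big(x,x\pm h(\ei-\ej)|c\big)=\frac{a_{ij}^-}{2Q_h}.
\end{gather*}
If $x_i=0$, then $a_{ij}=0$ for all $j$ and $b_i+c_i\ge0$, so the chain stays in $S_h$. For fixed $h$, at most $dU/h$ harvesting steps occur in a row and $\Delta t$ is bounded away from zero. Hence $t_n^h$ grows at least linearly in $n$, and the series defining $J^h$ converges absolutely and uniformly.

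The increment $\Delta$ of a seeding step satisfies
\[
\E\Delta=(b+c)\Delta t,\qquad\E\Delta\Delta'=\big(a+h\diag(|b_i+c_i|)\big)\Delta t,\qquad|\Delta|\le\sqrt2\,h.
\]
Define the order-preserving operator
\[
T_h^c\phi(x)=e^{-\delta\Delta t}\sum_yp^h(x,y|c)\phi(y)-g(x)\cdot c\,\Delta t.
\]
For smooth $\phi$, Taylor's formula gives a constant $K_\phi$ such that, for all $x$, $c$ and $h$,
\begin{equation}\label{e:cons}
\big|T_h^c\phi(x)-\phi(x)-\Delta t\,G^c\phi(x)\big|\le K_\phi\,h\,\Delta t.
\end{equation}

\subsection{Convergence}

\begin{proof}[Proof of Theorem \ref{t:main}]
Continuity was shown in Proposition \ref{p:VU}. Part (b) follows from (a), and (c) then follows from Proposition \ref{p:trunc}(c). It remains to prove that $\e_h\to0$.

\smallskip\noindent\emph{The upper bound.}
Let $\phi$ be a smooth supersolution. By compactness and \eqref{e:cons}, for small $h$ we have $T_h^c\phi\le\phi$ on $S_h\cap D_0$ for all $c$. Also $f_ih+\phi(x-h\ei)\le\phi(x)$ when $x_i\ge h$. So under any control sequence,
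\[
\sum_{m<n}e^{-\delta t_m^h}r_m^h+e^{-\delta t_n^h}\phi(X_n^h)
\]
is a supermartingale. Taking expectations and letting $n\to\infty$ gives $V^h\le\phi$ on $S_h$. By Proposition \ref{p:VU} and Lemma \ref{l:smooth}, for any $\e>0$ we can choose $\phi\le V^U+\e$. Hence
\[
\limsup_{h\to0}\,\max_{S_h}\,(V^h-V^U)\le0.
\]

\smallskip\noindent\emph{The lower bound.}
For $y\in D$ let
\[
v(y)=\liminf_{h\to0,\ S_h\ni x\to y}V^h(x).
\]
This function is lower semicontinuous. It is bounded, by the upper bound and because $V^h\ge0$. We claim that it is a supersolution. Taking one step and then continuing nearly optimally shows that, for $x\in S_h\cap D_0$,
\begin{equation}\label{e:bell}
V^h(x)\ge T_h^cV^h(x),\qquad\text{and}\qquad V^h(x)\ge f_ih+V^h(x-h\ei)\ \text{ if }x_i\ge h.
\end{equation}
Thus $\tilde V^h$ is nondecreasing on $S_h\cap D_0$. At any other point of $S_h$, the forced harvests lower each coordinate equal to $U$ to $U-h$ and leave $\tilde V^h$ unchanged. So $\tilde V^h$ is nondecreasing on all of $S_h$. Given $y\le x$, choose a sequence $h\to0$ and points $x_h\to x$ with $V^h(x_h)\to v(x)$. Then $\tilde v(y)\le\liminf\tilde V^h(\fl{y}\wedge x_h)\le\tilde v(x)$, which is (i).

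For (ii), let $v-\psi$ have a strict local minimum, equal to $0$, at $y\in D_0$. Choose a compact neighborhood $O\subset D_0$ of $y$, relative to $D$, on which $y$ is the only minimizer. Take a sequence $h\to0$ and points $x_h\to y$ with $V^h(x_h)\to v(y)$. Let $m_h$ be the minimum of $V^h-\psi$ over $S_h\cap O$, attained at $y_h$. Comparison with $x_h$ gives $\limsup m_h\le0$, so $v-\psi\le0$ at every limit point of $(y_h)$. Hence $y_h\to y$, and then $m_h\to0$ by the definition of $v(y)$. For small $h$, a seeding step from $y_h$ stays in $O$. By \eqref{e:bell},
\[
\psi(y_h)+m_h=V^h(y_h)\ge T_h^c(\psi+m_h)(y_h)=T_h^c\psi(y_h)+e^{-\delta\Delta t}m_h.
\]
With \eqref{e:cons} this gives $G^c\psi(y_h)\le K_\psi h+\delta|m_h|$. Letting $h\to0$ proves (ii).

Lemma \ref{l:smooth} now shows that $V^U\le v$. Suppose that $V^h(x_h)\le V^U(x_h)-\e$ for some $\e>0$, along a sequence $h\to0$ with $x_h\in S_h$. By the continuity of $V^U$, any limit point $x$ of $(x_h)$ would satisfy $v(x)\le V^U(x)-\e$, which is impossible. Therefore
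\[
\liminf_{h\to0}\,\min_{S_h}\,(V^h-V^U)\ge0.
\]
Together with the upper bound, this gives $\e_h\to0$.
\end{proof}

\end{document}
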